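# Beyond the Lower Convex Envelope in Uncapacitated Network Flow Problems with Concave Piecewise Linear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Croxton, Gendron and Magnanti proved that the linear programming relaxation of their extended model for multi-commodity flows with piecewise linear costs minimizes the lower convex envelope of the cost. We give a stronger formulation for directed networks with node set $V$ and $k$ commodities, each having one origin and one destination. It adds $O(|V|k\log k)$ continuous variables and is built in deterministic polynomial time. For any capacities, and any segments with nonnegative slopes and intercepts, its relaxation minimizes a convex function lying between the envelope and the true cost.

On uncapacitated networks with concave costs, the worst-case ratio between the optimum and the relaxation falls from $\Theta(k)$ to $\Theta(\sqrt k)$. The upper bound also holds on uncapacitated networks with nondecreasing subadditive costs, and the construction returns a solution within the same factor. In particular, we obtain $O(\sqrt k)$-approximations for directed buy-at-bulk network design and directed Steiner forest, where the best earlier ratio in terms of $k$ known to us is $O(k^{1/2+\varepsilon})$. This matches a known lower bound under the Strongish Planted Clique Hypothesis.

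**Keywords:** multi-commodity flows, lower convex envelope, valid inequalities, integrality gap.

## 1 Introduction

Economies of scale make the arc costs of transportation and communication networks non-convex, and exact methods for the resulting flow problems depend on good lower bounds. A standard bound replaces each arc cost by its lower convex envelope as a function of the commodity flows. We determine how weak this bound can be for concave costs, and we construct a formulation of comparable size with a better worst case.

Let $(V,A)$ be a directed network and $K$ a set of $k\ge2$ commodities. Commodity $i$ must send $d_i>0$ units from $o_i$ to $t_i\ne o_i$. A commodity with one origin and several destinations can be split by destination, and $k$ then counts origin-destination pairs.

Arc $a$ has segments $s\in S_a$, with breakpoints $0=b_a^0<b_a^1<\dots<b_a^{|S_a|}=u_a$, slopes $c_a^s\ge0$ and intercepts $f_a^s\ge0$. Its cost is $g_a(0)=0$ and
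$$g_a(\ell)=\min\{f_a^s+c_a^s\ell:\ b_a^{s-1}\le\ell\le b_a^s\},\qquad 0<\ell\le u_a .$$
All data are rational. The network is *uncapacitated* if $u_a\ge\sum_i d_i$ for every arc.

Write $x_a=(x_a^i)_{i\in K}$ for the commodity flows on arc $a$ and $\ell_a=\sum_i x_a^i$ for its load. Let $\Omega$ be the set of multi-commodity flows that meet the demands and satisfy $0\le x_a^i\le d_i$ and $\ell_a\le u_a$. We assume $\Omega\neq\emptyset$ and seek $Z^*=\min_{x\in\Omega}\sum_a g_a(\ell_a)$. The *extended model* of Croxton, Gendron and Magnanti [8] minimizes $\sum_a z_a$ subject to

$$z_a=\sum_{s\in S_a}\Big(f_a^sy_a^s+c_a^s\sum_{i\in K}x_a^{is}\Big),\qquad a\in A,\tag{1}$$

$$x\in\Omega,\qquad x_a^i=\sum_{s\in S_a}x_a^{is},\qquad a\in A,\ i\in K,\tag{2}$$

$$b_a^{s-1}y_a^s\le\sum_{i\in K}x_a^{is}\le b_a^sy_a^s,\qquad a\in A,\ s\in S_a,\tag{3}$$

$$0\le x_a^{is}\le d_iy_a^s,\qquad a\in A,\ i\in K,\ s\in S_a,\tag{4}$$

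$$\sum_{s\in S_a}y_a^s\le1,\qquad y_a\in\{0,1\}^{S_a},\qquad a\in A.\tag{5}$$

The main theorem of [8] identifies the value $Z_E$ of its linear programming (LP) relaxation with the minimum over $\Omega$ of the sum of the arc envelopes.

An envelope must underestimate the cost at all flows within the arc bounds, including those that violate flow conservation. A relaxation only needs to underestimate it on $\Omega$. How much can a formulation of polynomial size gain from this freedom? We answer with the *share model*, which spreads each commodity over the nodes of a path according to the fixed costs paid there. New forcing constraints limit the total share that a node can receive from commodities that are hard to consolidate. The resulting bound is never below $Z_E$. On uncapacitated networks with concave costs, it is within a factor $O(\sqrt k)$ of $Z^*$, whereas $Z^*/Z_E$ can exceed $k/4$.

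Section 2 discusses earlier work. Section 3 states the envelope theorem and determines its worst case. Section 4 defines the share model and proves our main theorem. Section 5 interprets the new constraints and shows that the analysis is tight, and Section 6 concludes. The Appendix gives a search procedure used in Section 4.

## 2 Prior Literature

Several authors have developed the extended model for particular flow or cost structures. Frangioni and Gendron [13] relate it to the residual capacity inequalities for network loading. Gendron and Gouveia [14] study integer total flows, and Fortz, Gouveia and Joyce-Moniz [12] study unsplittable flows.

Worst-case results come mainly from the literature on approximation algorithms. There, the uncapacitated concave problem is called *nonuniform buy-at-bulk network design*, and the directed case with fixed costs only is called *directed Steiner forest*. For undirected networks, Gholami and Hajiaghayi [15] obtain an $O(\log k)$ ratio against the natural LP relaxation. For directed networks, Zosin and Khuller [18] show a gap of $\Omega(\sqrt k)$ even with a single origin. Induced matchings have been used to study relaxations of directed Steiner problems by Alon, Moitra and Sudakov [1] and by Bodwin, Hoppenworth and Trabelsi [4]. Our example in Section 3 applies that idea to the hypercube.

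For directed Steiner forest, Charikar et al. [5] obtain the ratio $k^{2/3}$ up to logarithmic factors. The closest results to ours are the $O(k^{1/2+\varepsilon})$ ratio of Chekuri, Even, Gupta and Segev [6] (see also Feldman, Kortsarz and Nutov [11]) and its extension to directed buy-at-bulk by Antonakopoulos [3]. The exponents of their running times grow as $\varepsilon$ decreases. Manurangsi, Rubinstein and Schramm [16] rule out a polynomial-time $o(\sqrt k)$-approximation under their Strongish Planted Clique Hypothesis. This hypothesis asserts that, for some $\delta\in(0,1/2)$, detecting a planted clique of size $n^\delta$ in a random $n$-node graph takes time $n^{\Omega(\log n)}$. None of our proofs uses it.

We borrow several techniques. Routing a group of commodities through a common node, and averaging over that node, comes from the junction-tree method [6, 7]. The greedy algorithm of Chekuri, Hajiaghayi, Kortsarz and Salavatipour [7] also treats origins and destinations separately and discards pairs that fail. Cutting a tree into light pieces is standard. Our search procedure combines the color coding of Alon, Yuster and Zwick [2] with the recursions of Dreyfus and Wagner [9] and Erickson, Monma and Veinott [10].

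What we add are the share constraints and a balance between two logarithms. Matching origins with destinations loses a factor $\log k$, and searching over groups of about $\log k$ commodities gains it back.

## 3 The Extended Model

Let $\check g_a$ be the largest convex function below $x_a\mapsto g_a(\ell_a)$ on $\{x_a: 0\le x_a^i\le d_i,\ \ell_a\le u_a\}$. We start from the following result.

**Theorem 1** ([8], Theorem 5 and Appendix) *Fix $x\in\Omega$. In the LP relaxation of (1)–(5), the least value of $z_a$ is $\check g_a(x_a)$, independently for each arc. Hence $Z_E=\min_{x\in\Omega}\sum_a\check g_a(x_a)$.*

To compare bounds with $Z^*$, we describe costs by lines. A *line system* replaces each arc $a$ by a nonempty finite set $E_a$ of parallel *links*. Link $e$ has coefficients $f_e,c_e\ge0$, and we require
$$\hat g_a(\ell):=\min_{e\in E_a}(f_e+c_e\ell)\le g_a(\ell),\qquad 0<\ell\le u_a .$$
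The system is *$\beta$-accurate* if also $g_a\le\beta\hat g_a$ on this range. The lines of the segments always form a line system, and it is 1-accurate when the costs are concave.

We write $f(P)$ and $c(P)$ for sums over the links of $P$. Let $\operatorname{dist}_q(v,w)$ be the shortest-path distance for link lengths $f_e+qc_e$, and put
$$\Delta=\max_{i\in K}\operatorname{dist}_{d_i}(o_i,t_i).$$

A *routing* of a set $C\subseteq K$ assigns a walk $W_i$ of links to each $i\in C$. Unless other endpoints are specified, $W_i$ goes from $o_i$ to $t_i$. The cost of the routing is
$$f\Big(\bigcup_{i\in C}W_i\Big)+\sum_{i\in C}d_i\,c(W_i),$$
where each fixed cost is paid once. This cost is subadditive when routings are united or concatenated. It does not increase when commodities are dropped.

**Lemma 2** *(a) If every $g_a$ is nondecreasing and subadditive, a 2-accurate line system can be found in polynomial time.*

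*(b) In an uncapacitated network with a $\beta$-accurate line system, a routing of $K$ of cost $R$ gives a flow in $\Omega$ of cost at most $\beta R$, with one path per commodity.*

**Proof:** (a) Let $\bar g_a\ge g_a$ be the upper boundary of the convex hull of the closed segments. It is concave, piecewise linear, nonnegative and largest at $u_a$, so its lines have nonnegative coefficients. For $\ell,\ell'\in(0,u_a]$ and $m=\lceil\ell'/\ell\rceil$,
$$g_a(\ell')\le m\,g_a(\ell'/m)\le(1+\ell'/\ell)\,g_a(\ell).$$
The right side is affine in $\ell'$, so it also bounds $\bar g_a(\ell')$. Thus $\bar g_a(\ell)\le2g_a(\ell)$, and we take the lines of $\bar g_a/2$.

(b) Shorten each walk to a simple path. The resulting flow is in $\Omega$. On a used arc $a$, let $e$ be the used link of smallest slope. Then $g_a(\ell_a)\le\beta(f_e+c_e\ell_a)$, and the routing pays at least $f_e+c_e\ell_a$ on $E_a$. ■

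Part (a) covers the staircase cost $\lceil\ell/C\rceil$ of network loading. The next result determines the worst case of Theorem 1 up to a factor of four. It also shows that no other arc-by-arc convexification avoids this worst case.

**Proposition 3** *(a) In an uncapacitated network with concave costs, $Z^*\le kZ_E$.*

*(b) For every $k\ge2$, there is an uncapacitated instance with fixed costs only for which $Z^*\ge k+1$ and $Z_E\le4$. In this instance, $\min_\Omega\sum_a\varphi_a\le4$ for any convex functions $\varphi_a$ on $\Omega$ satisfying $\varphi_a(x)\le g_a(\ell_a)$.*

**Proof:** (a) Use the lines of the segments. By (4), for each $i$, an LP solution costs at least
$$\sum_{a,s}(f_a^s+d_ic_a^s)\,x_a^{is}/d_i\ \ge\ \operatorname{dist}_{d_i}(o_i,t_i).$$
Hence $Z_E\ge\Delta$. Individual shortest paths form a routing of cost at most $k\Delta$, and Lemma 2(b) applies.

(b) All demands are 1 and all capacities are $k$. For each $v\in\{0,1\}^k$, create an arc $(v',v'')$ of fixed cost 1. Call $v$ even or odd according to its number of ones. For each $i$ and each even $v$ with $v_i=0$, let $w$ be obtained by changing $v_i$ to 1, and add the free arcs $(o_i,v')$, $(v'',w')$ and $(w'',t_i)$.

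A path from $o_i$ to $t_i$ uses the arc of an even $v$ with $v_i=0$, followed by that of an adjacent odd $w$ with $w_i=1$. It therefore corresponds to an edge of the cube in direction $i$. Commodity $i$ has $2^{k-2}$ such paths, and they are arc-disjoint.

A feasible flow pays for both ends of at least one cube edge in each direction. A cycle of the cube uses every direction an even number of times, so $k$ edges with distinct directions form a forest. They have at least $k+1$ ends, which gives $Z^*\ge k+1$.

Let $\bar x$ spread each commodity equally over its paths, and fix an arc $a$ of cost 1. Number each commodity's paths so that the path through $a$, if there is one, comes first. Let $x^{(j)}\in\Omega$ send every commodity on its $j$-th path. Then $\bar x$ is the average of the $x^{(j)}$, and only $x^{(1)}$ can use $a$. By convexity, $\varphi_a(\bar x)\le2^{2-k}$. Free arcs have $\varphi_a\le0$, so $\sum_a\varphi_a(\bar x)\le4$. Taking $\varphi_a=\check g_a$ gives $Z_E\le4$. ■

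## 4 The Share Model

Fix a line system, which we regard as part of the input. If $\Delta=0$, shortest paths give a routing of cost zero, and the extended model itself satisfies Theorem 4 below. We therefore assume $\Delta>0$. Put
$$\tau=\lfloor\log_2k\rfloor+1,\qquad \mathcal D=\{2^j\Delta/k:\ j=0,\dots,\tau\}.$$
Note that $k<2^\tau\le2k$. An element $D\in\mathcal D$ is a *price*, to be thought of as a target cost per commodity. The following notions depend on $D$.

Commodity $i$ is *near* node $r$ if $\operatorname{dist}_{d_i}(o_i,r)\le2D$. It is *cheap* if it is near $t_i$.

A set $C\subseteq K$ with $|C|\ge\tau$ is an *out-bundle at $r$* if there are a node $h$, a path $Q$ from $r$ to $h$, and an arborescence $T$ rooted at $h$ and containing the destinations of $C$, such that
$$f(Q)\le|C|D,\qquad f(T)\le2\tau D,\qquad d_i\big(c(Q)+c(T[h,t_i])\big)\le D/\tau\quad(i\in C).\tag{6}$$
Here $T[h,t_i]$ is the path of $T$ from $h$ to $t_i$. Both $Q$ and $T$ may consist of a single node. A set is *out-sparse at $r$* if it contains no out-bundle at $r$. *In-bundles* and *in-sparse* sets are defined by reversing all links and using origins in place of destinations. Subsets of sparse sets are sparse.

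We introduce a variable $G_r$ for the cost of the arcs $\delta^+(r)$ leaving each node $r$. For each price we also introduce nonnegative variables $\zeta$, $\sigma_i$ and $\xi_{ir}$, for $i\in K$ and $r\in V$, suppressing their index $D$. The objective is to minimize $Z$ subject to (1)–(5),

$$G_r\ge\sum_{a\in\delta^+(r)}z_a\quad(r\in V),\qquad Z=\sum_{r\in V}G_r,\qquad Z\ge\Delta,\tag{7}$$

and, for each $D\in\mathcal D$,

$$B^2\zeta+Z+\tau D\ge2B,\qquad B>0,\tag{8}$$

$$\sigma_i+\sum_{r\in V}\xi_{ir}\ge\zeta,\qquad i\text{ not cheap},\tag{9}$$

$$D^2\sum_{i\in K}\sigma_i\le Z,\tag{10}$$

$$D^2\sum_{i\in X}\xi_{ir}\le G_r,\qquad X\text{ out-sparse at }r,\tag{11}$$

$$\tau D^2\sum_{i\in X}\xi_{ir}\le G_r,\qquad X\text{ out-sparse or in-sparse at }r,\text{ with no member near }r.\tag{12}$$

In (8), $B$ is a constant indexing the inequality, so all constraints are linear. We call (11) and (12) the *share forcing constraints*. A *share model* keeps any finite selection of (8), (11) and (12), together with all the other constraints. We denote its LP value by $Z_S$.

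Our main theorem gives two properties of these models, the *dominance property* (a) and the *square-root property* (b).

**Theorem 4** *Consider an instance as in Section 1, with a line system.*

*(a) Every share model has integer optimal value $Z^*$. Its LP relaxation minimizes over $\Omega$ a convex function $\Gamma$ satisfying*
$$\sum_{a\in A}\check g_a(x_a)\ \le\ \Gamma(x)\ \le\ \sum_{a\in A}g_a(\ell_a),\qquad x\in\Omega .$$
*In particular, $Z_E\le Z_S\le Z^*$.*

*(b) A deterministic polynomial-time algorithm constructs a share model in which (8)–(12) have $O(|V|k\log k)$ variables, constraints and nonzero coefficients. If the network is uncapacitated and the line system is $\beta$-accurate, the algorithm also finds a flow in $\Omega$, with one path per commodity, of cost at most $1848\,\beta\sqrt k\,Z_S$. In that case,*
$$Z_S\le Z^*\le1848\,\beta\sqrt k\;Z_S .$$
*One can take $\beta=1$ for concave costs and $\beta=2$ for nondecreasing subadditive costs.*

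### 4.1 The Dominance Property

We begin with a standard decomposition of trees.

**Lemma 5** *Let $T$ be an arborescence and $W>0$. Its nodes can be partitioned into at most $1+f(T)/W$ classes, each contained in a sub-arborescence of fixed cost at most $2W$.*

**Proof:** While the remaining tree has fixed cost at least $W$, choose a deepest node $h$ whose subtree costs at least $W$. A *branch* at $h$ is a link to a child together with that child's subtree.

If some branch costs at least $W$, make the nodes of the child's subtree a class and delete the branch. That subtree costs less than $W$, by the choice of $h$. Otherwise, collect branches until their total cost lies in $[W,2W)$. Make their nodes other than $h$ a class and delete these branches.

Each step deletes fixed cost at least $W$. The nodes left at the end form one more class. ■

**Proposition 6** *Let $x\in\Omega$, let $G_r\ge\sum_{a\in\delta^+(r)}g_a(\ell_a)$ for all $r$, and let $Z=\sum_rG_r$. Then $Z\ge\Delta$, and for each price there are nonnegative $\zeta,\sigma,\xi$ satisfying all of (8)–(12).*

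**Proof:** We choose reference paths, use them to define the variables, and then verify the share forcing constraints.

*1. Reference paths.* For each arc with $\ell_a>0$, select a link $e(a)$ attaining $\hat g_a(\ell_a)$. Let $E^*$ be the set of selected links. Then
$$f(E^*)+\sum_{a:\,\ell_a>0}c_{e(a)}\ell_a\le Z,$$
and $f_e\le G_r$ for every $e\in E^*$ leaving $r$.

Give the $j$-th link $e$ of $E^*$ the length $c_e+\epsilon2^{-j}$. For small $\epsilon>0$, shortest paths in $E^*$ are unique and are also shortest for $c$. Denote them by $\pi(v,w)$. By uniqueness, their subpaths are again paths of this family. Consequently, the paths starting at a node form an arborescence, and the paths ending there form a reversed arborescence.

Put $P_i=\pi(o_i,t_i)$ and $L_i=f(P_i)$. Decomposing the flow of commodity $i$ into paths and cycles shows that $P_i$ exists and that $d_ic(P_i)\le\sum_{a:\,\ell_a>0}c_{e(a)}x_a^i$. Hence
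$$f(E^*)+\sum_{i\in K}d_i\,c(P_i)\le Z.\tag{13}$$
In particular, $Z\ge L_i+d_ic(P_i)$ for each $i$, so $Z\ge\Delta$.

*2. The variables.* Fix $D$ and put $\zeta=1/(Z+\tau D)$. Then (8) is the inequality between the arithmetic and geometric means.

Call $i$ *exceptional* if $d_ic(P_i)>D/\tau$. Set $\sigma_i=\zeta$ for exceptional commodities and $\sigma_i=0$ for the others. By (13), at most $\tau Z/D$ commodities are exceptional. Since $\zeta\le1/(\tau D)$, (10) follows.

A non-exceptional commodity with $L_i\le D$ is cheap. Each remaining non-exceptional commodity is of one of two kinds:

- it is *short* if $D<L_i\le\tau D$, and we then put $\lambda_i=D$;
- it is *long* if $L_i>\tau D$, and we then put $\lambda_i=L_i$.

For a short or long commodity $i$, consider a link $e$ of $P_i$. Let $r$ be its tail and $p$ the fixed cost of $P_i$ before $r$. Set
$$\xi_{ir}=\frac{\zeta}{\lambda_i}\big(\min\{p+f_e,\lambda_i\}-\min\{p,\lambda_i\}\big).$$
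All other $\xi$ variables are zero. Since $\lambda_i\le L_i$, these values telescope to $\zeta$ along $P_i$. Thus (9) holds. Moreover,
$$\xi_{ir}\le\zeta G_r/\lambda_i.\tag{14}$$
If $i$ is short and $\xi_{ir}>0$, then $p<D$, so $\operatorname{dist}_{d_i}(o_i,r)\le D+D/\tau$. A short commodity therefore has a positive share only at nodes that it is near.

*3. The share forcing constraints.* Let $X$ be out-sparse at $r$, and put $X'=\{i\in X:\xi_{ir}>0\}$. For $i\in X'$, the path $\pi(r,t_i)$ is a subpath of $P_i$. Apply Lemma 5 with $W=\tau D$ to the arborescence of reference paths from $r$. By (13), the number of classes is at most
$$1+\frac{Z}{\tau D}=\frac1{\zeta\tau D}.\tag{15}$$

Consider one class, contained in a sub-arborescence $T$ with root $h$ and $f(T)\le2\tau D$. Let $C$ be the set of members of $X'$ whose destinations lie in this class, and suppose $C\ne\emptyset$. Put $Q=\pi(r,h)$.

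For each $i\in C$, the path $Q$ followed by $T[h,t_i]$ is a subpath of $P_i$. Therefore $f(Q)\le L_i$. Since $i$ is not exceptional, the last condition of (6) holds as well. But $C$ is not an out-bundle, so $|C|<\tau$ or $|C|D<f(Q)$. In either case,
$$|C|\le\max\{\tau,\ L_i/D\}\qquad\text{for every }i\in C.$$
For long $i$, this gives $1/\lambda_i\le1/(|C|D)$. For short $i$, it gives $1/\lambda_i\le\tau/(|C|D)$. Hence $\sum_{i\in C}1/\lambda_i\le\tau/D$. Summing over the classes and using (14) and (15),
$$\sum_{i\in X}\xi_{ir}\le\zeta G_r\cdot\frac1{\zeta\tau D}\cdot\frac\tau D=\frac{G_r}{D^2}.$$
This is (11).

If no member of $X$ is near $r$, every member of $X'$ is long. Each class then has $\sum_{i\in C}1/\lambda_i\le1/D$, and the same computation gives (12).

Finally, let $X$ be in-sparse at $r$, with no member near $r$. Again every member of $X'$ is long. Apply Lemma 5 to the reversed arborescence of reference paths into $r$, and group $X'$ by origins. Since $\pi(o_i,r)$ is a subpath of $P_i$, each group $C$ satisfies $|C|\le L_i/D$ for all its members, as above. Thus (12) holds in this case too. ■

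**Proof of Theorem 4(a):** An integer solution has $Z\ge\sum_az_a\ge Z^*$. Conversely, Proposition 6 extends every solution of (1)–(5) to the share model at the same cost, with $G_r=\sum_{a\in\delta^+(r)}z_a$. The integer optimal value is therefore $Z^*$.

Let $\Gamma(x)$ be the LP value when the commodity flows are fixed at $x$. As the value function of a linear program, $\Gamma$ is convex. Theorem 1 and (7) give its lower bound. For the upper bound, choose segments attaining $g_a(\ell_a)$ on the used arcs and apply Proposition 6. ■

### 4.2 The Square-Root Property

We select the inequalities by trying to route commodities at increasing prices. When no more commodities can be routed at a given price, the failed attempts supply the sparse sets we need. The basic step is the following search, proved in the Appendix.

**Lemma 7** *Given $D$, $r$ and $X\subseteq K$, a deterministic polynomial-time procedure does one of the following:*

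- *it finds a nonempty $C\subseteq X$ and a routing from $r$ to the destinations of $C$ of cost at most $6D|C|$;*
- *it correctly reports that $X$ is out-sparse at $r$.*

*The same holds for routings from the origins to $r$ and in-sparse sets.*

**Lemma 8** *Given $D$ and a nonempty $X\subseteq K$, a deterministic polynomial-time procedure does one of the following:*

1. *it finds a nonempty $C\subseteq X$ and a routing of $C$ of cost at most $24D|C|$;*
2. *it verifies that $X$ has no cheap member and, for every node $r$, partitions $X$ into one set admissible in (11) and at most $2\tau$ sets admissible in (12), some possibly empty.*

**Proof:** A cheap member gives outcome 1, so suppose there is none. Consider each node $r$ in turn.

Let $N_r$ be the set of members of $X$ near $r$, and apply Lemma 7 to it. If a set $C$ is found, bring its members to $r$ on individual shortest paths. The total cost is at most $8D|C|$, which gives outcome 1. Otherwise $N_r$ is out-sparse, and so admissible in (11).

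For any set $Y$, we can apply Lemma 7 repeatedly, removing each set found. This produces $Y^+\subseteq Y$ and a routing from $r$ to its destinations of cost at most $6D|Y^+|$, with $Y\setminus Y^+$ out-sparse. Starting again from $Y$, we obtain $Y^-\subseteq Y$ and a routing from its origins to $r$ of cost at most $6D|Y^-|$, with $Y\setminus Y^-$ in-sparse.

Put $Y_0=X\setminus N_r$ and $Y_{j+1}=Y_j^+\cap Y_j^-$ for $0\le j<\tau$. Suppose that $|Y_{j+1}|\ge|Y_j|/2>0$ for some $j$. Concatenating the two routings sends $Y_{j+1}$ through $r$ at cost at most $12D|Y_j|\le24D|Y_{j+1}|$. This is outcome 1.

Otherwise $|Y_\tau|\le k/2^\tau<1$, so $Y_\tau$ is empty. The $2\tau$ sets
$$Y_j\setminus Y_j^+\quad\text{and}\quad Y_j^+\setminus Y_j^-,\qquad0\le j<\tau,$$
then partition $Y_0$. Each is out-sparse or in-sparse and has no member near $r$. If no node gives outcome 1, we have outcome 2. ■

**Proof of Theorem 4(b):** We describe the construction, derive a lower bound on $Z_S$ from each price, and compare these bounds with the cost of the routing.

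*1. The construction.* Process the prices in increasing order. At price $D$, apply Lemma 8 repeatedly to the commodities not yet routed, keeping each routing it returns. Stop when none remain or outcome 2 occurs. Let $X_D$ be the set remaining and $n_D=|X_D|$.

If $n_D>0$, include in the model the share forcing constraints of the nonempty sets in the partitions found. Also include the single inequality (8) with
$$B=D\big(\tau+\lceil\sqrt{n_D}\,\rceil\big).$$

The last price exceeds $\Delta$, so every commodity is then cheap, and all of $K$ is eventually routed. Lemma 8 is called at most $k+\tau+1$ times. For each price and node, the selected sets are disjoint. Each of the $\tau+1$ prices therefore contributes $O(|V|k)$ variables, constraints and nonzero coefficients.

*2. The bound from one price.* Take an optimal LP solution, so that $Z=Z_S$, and a price with $n=n_D>0$. Adding the selected constraints at node $r$ gives
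$$D^2\sum_{i\in X_D}\xi_{ir}\le G_r+2\tau\cdot\frac{G_r}{\tau}=3G_r.\tag{16}$$
No member of $X_D$ is cheap. Summing (9) over $X_D$ and using (10) and (16), we obtain $nD^2\zeta\le4Z$.

If $Z\le D\lceil\sqrt n\rceil$, then $Z+\tau D\le B$, and (8) gives $\zeta\ge1/B$. Hence $nD\le4Z(\tau+\lceil\sqrt n\rceil)$. If $Z>D\lceil\sqrt n\rceil$, then $nD<Z\sqrt n$, so the same inequality holds. In both cases,
$$D\le4Z_S\Big(\frac{\tau+1}{n_D}+\frac1{\sqrt{n_D}}\Big).\tag{17}$$

*3. The cost of the routing.* List the commodities in the order in which they were routed. Let $D_m$ be the price at which the $m$-th commodity from the end was routed. The whole routing costs at most $24\sum_mD_m$.

The commodities routed at the first price contribute at most $k\cdot\Delta/k\le Z_S$ to this sum. For any other commodity, at least $m$ commodities remained after the price $D_m/2$. By (17),
$$D_m\le8Z_S\Big(\frac{\tau+1}m+\frac1{\sqrt m}\Big).$$
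We have $\sum_{m\le k}1/m\le\tau$ and $\sum_{m\le k}1/\sqrt m\le2\sqrt k$. Also $\tau(\tau+1)\le7.5\cdot2^{(\tau-1)/2}\le7.5\sqrt k$, because the quotient $\tau(\tau+1)/2^{(\tau-1)/2}$ is largest at $\tau=5$. Therefore
$$\sum_mD_m\le\big(1+8\tau(\tau+1)+16\sqrt k\big)Z_S\le77\sqrt k\,Z_S .$$
The routing costs at most $1848\sqrt k\,Z_S$, and Lemma 2 completes the proof. ■

Since $Z_S\le Z^*$, the construction is also an approximation algorithm. It does not need to solve the linear program.

**Corollary 9** *The uncapacitated problem with $k$ origin-destination pairs and concave, or nondecreasing subadditive, costs of the form given in Section 1 has a deterministic polynomial-time $O(\sqrt k)$-approximation. In particular, so do directed buy-at-bulk network design with fixed and per-unit arc costs, and directed Steiner forest.*

By [16], the order $\sqrt k$ in this corollary is best possible under the Strongish Planted Clique Hypothesis.

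## 5 Interpretation

Consider fixed costs only, and suppose that a design of cost $Z$ carries $n$ commodities on paths of equal fixed cost $L>\tau D$. Averaged according to cost, an arc of the design carries $nL/Z$ commodities. The tree leaving its tail splits into about $Z/(\tau D)$ pieces, and a sparse set has at most $L/D$ of these commodities in each piece.

If the commodities cannot be consolidated at price $D$, they fall into about $\tau$ sparse sets. Up to constants,
$$\frac{nL}{Z}\ \lesssim\ \tau\cdot\frac{Z}{\tau D}\cdot\frac LD .$$
Both $L$ and $\tau$ cancel, leaving $Z\gtrsim D\sqrt n$. The share constraints express this count linearly. The count involves the cost of the whole design, which is information that no single arc envelope has.

The instance of Proposition 3 shows both the gain over the envelope and the limit of the new constraints.

**Proposition 10** *For $k\ge16$, consider the instance of Proposition 3(b), with the lines of its segments. The model constructed in Theorem 4(b) has $Z_S/Z_E=\Omega(\sqrt k)$. Every share model has $Z^*/Z_S>\sqrt k$.*

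**Proof:** The first claim follows from $Z_S\ge(k+1)/(1848\sqrt k)$ and $Z_E\le4$.

For the second, note that $\Delta=2$. Take an optimal LP solution of the extended model, and choose the $G_r$ in (7) so that $Z=\sqrt k\ge4$. At every price, set $\xi=0$ and $\zeta=1/(Z+\tau D)$. If $D\ge1$, all commodities are cheap and we set $\sigma=0$. If $D<1$, we set every $\sigma_i=\zeta$, so that $D^2\sum_i\sigma_i\le k/Z=Z$. All of (8)–(12) hold. Thus $Z_S\le\sqrt k$, while $Z^*\ge k+1$. ■

## 6 Conclusions

For commodities with one origin and one destination, the share model replaces the lower convex envelope by a convex underestimator that is at least as large on the feasible region. On uncapacitated networks with concave costs, it reduces the worst-case ratio between the optimum and the LP bound from $\Theta(k)$ to $\Theta(\sqrt k)$. It needs no new integer variables, and its construction gives an approximation algorithm whose order is optimal under the Strongish Planted Clique Hypothesis.

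These results are asymptotic. We have not optimized the constant or run computational experiments, and the network in Propositions 3 and 10 has size exponential in $k$. With binding capacities, or with costs far from every concave function, the model remains valid and at least as strong as the extended model, but we prove no ratio depending on $k$ alone.

## Appendix: Proof of Lemma 7 by Color Coding

We use the following result [2, 17]. For $\tau\le k$, one can construct deterministically, in time $2^{O(\tau)}k^{O(1)}$, a family of colorings $\chi:K\to\{1,\dots,\tau\}$ such that every set of $\tau$ commodities receives distinct colors under some member of the family. Since $2^\tau\le2k$, both the time and the size of the family are polynomial here.

**Finding one group.** Fix $Y\subseteq K$ and a coloring $\chi$. For a node $v$, a nonempty set $I$ of colors and a value $q\in\{d_i:i\in K\}$, define $\Phi(v,I,q)$ as follows. If $|I|=1$,
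$$\Phi(v,I,q)=\min\{\operatorname{dist}_{\tau d_i}(v,t_i):\ i\in Y,\ \chi(i)\in I,\ d_i\le q\}.$$
If $|I|\ge2$,
$$\Phi(v,I,q)=\min\big\{\operatorname{dist}_{\tau q'}(v,w)+\Phi(w,I',q')+\Phi(w,I\setminus I',q')\big\},$$
where the minimum is over nodes $w$, demand values $q'\le q$ and nonempty proper subsets $I'$ of $I$. An empty minimum is infinite. The table can be computed in $3^\tau$ times a polynomial number of steps. It has two properties.

(i) *A finite entry yields one commodity of $Y$ of each color in $I$, all with demand at most $q$, and a routing from $v$ to their destinations of cost at most $\Phi(v,I,q)$.*

This follows by induction on $|I|$. In the recursive step, the common path from $v$ to $w$ carries at most $\tau$ commodities, each of demand at most $q'$. It therefore costs at most $\operatorname{dist}_{\tau q'}(v,w)$.

(ii) *Suppose $J\subseteq Y$ consists of one commodity of each color in $I$, all with demand at most $q$. If an arborescence $T$ rooted at $v$ contains their destinations, then*
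$$\Phi(v,I,q)\le f(T)+\tau\sum_{i\in J}d_i\,c(T[v,t_i]).$$

This is immediate when $|J|=1$. Otherwise, let $w$ be the last node common to all paths $T[v,t_i]$, $i\in J$, and let $q'=\max_{i\in J}d_i$. If some commodity ends at $w$, separate it from the others. If none does, the paths leave $w$ by at least two links, and we separate the commodities using one of these links from the others. In both cases, the two nonempty parts use link-disjoint sub-arborescences rooted at $w$. Apply induction to each part and add
$$\operatorname{dist}_{\tau q'}(v,w)\le f(T[v,w])+\tau\sum_{i\in J}d_i\,c(T[v,w]).$$
This proves (ii).

**Assembling groups.** For each node $h$ and each demand value $q$, start afresh with $Y=\{i\in X:d_i\le q\}$. As long as some coloring in the family gives
$$\Phi(h,\{1,\dots,\tau\},q)\le3\tau D,$$
remove from $Y$ the $\tau$ commodities supplied by (i), and recompute. Let $C$ be the set removed and $n=|C|$. Accept $C$ if
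$$n>0\qquad\text{and}\qquad\operatorname{dist}_{nq}(r,h)\le3nD.$$
An accepted set travels from $r$ to $h$ on a common path at cost at most $3nD$. Its $n/\tau$ groups then reach their destinations at a further cost of at most $3nD$. This is the first outcome of the lemma.

It remains to show that some set is accepted whenever $X$ contains an out-bundle $C^*$ at $r$. Take $h$, $Q$ and $T$ as in (6), and let $q=\max_{i\in C^*}d_i$. Any $\tau$ members of $C^*$ still in $Y$ receive distinct colors under some coloring. By (ii) and (6), the corresponding entry is at most
$$2\tau D+\tau\cdot\tau\cdot D/\tau=3\tau D.$$
The removals therefore continue until fewer than $\tau$ members of $C^*$ remain. Since $|C^*|\ge\tau$, we have $n\ge\tau$ and $|C^*|<n+\tau\le2n$. Using (6) again,
$$\operatorname{dist}_{nq}(r,h)\le f(Q)+nq\,c(Q)\le|C^*|D+nD/\tau\le3nD,$$
so the set is accepted.

Consequently, if no pair $(h,q)$ gives an accepted set, $X$ is out-sparse at $r$. Reversing the links gives the statement for in-sparse sets. ■
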